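# Sharp Uniform Equivalence of Maximum Likelihood and Grenander-type Estimators of a Monotone Density or Hazard Under Random Censoring

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Consider estimation of a decreasing density or a monotone hazard rate from randomly right censored data. Huang & Wellner (1995) showed that the non-parametric maximum likelihood estimator and the Grenander-type estimator differ by $o_p(n^{-1/3})$ at a fixed point where the target has a continuous non-zero derivative. We show that the equivalence is uniform and needs no smoothness of the target. If the target is bounded and the censoring distribution is Lipschitz, the difference is $O_p(n^{-1/2})$ uniformly on $(0,\tau]$, provided the target keeps varying beyond $\tau$. Now suppose that the target and the censoring distribution are continuously differentiable on an interior interval, with non-zero derivative of the target. Then the supremum distance over that interval, multiplied by $(n/\log n)^{2/3}$, converges in probability to an explicit constant. Increasing hazards require a mild tail condition throughout. For densities the last result requires boundedness, Lipschitz censoring and integrability of the inverse cube root of a lower slope. Under these conditions we also find the limit law of the difference of the density estimators at a point, and prove a conjecture of Huang & Wellner on the estimated distribution function. The conjecture fails when a closely related integral diverges.

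*Key words:* asymptotic equivalence, Kaplan–Meier estimator, Kiefer–Wolfowitz distance, least concave majorant, monotone density, monotone hazard, Nelson–Aalen estimator, non-parametric maximum likelihood

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. failure times on $[0,\infty)$ with distribution function $F$, density $f$, hazard rate $\lambda=f/\bar F$ and cumulative hazard $\Lambda$, where $\bar F=1-F$. Let $Y_1,\dots,Y_n$ be i.i.d. censoring times, independent of the failure times, with continuous distribution function $G$. One observes $T_i=X_i\wedge Y_i$ and $\delta_i=1\{X_i\le Y_i\}$. Put $\bar H=\bar F\bar G$ and $\tau_H=\inf\{t:H(t)=1\}$. We treat three shape restrictions:

- (D) $f$ is non-increasing;
- (H−) $\lambda$ is non-increasing;
- (H+) $\lambda$ is non-decreasing.

There are two standard estimators in each case. The non-parametric maximum likelihood estimator (NPMLE) was introduced for censored data by Laslett (1982) and McNichols & Padgett (1982) in case (D), and by Padgett & Wei (1980) for hazards. The Grenander-type estimator is the slope of the least concave majorant (LCM), or greatest convex minorant, of the Kaplan–Meier estimator $\mathbb F_n$ or the Nelson–Aalen estimator $\Lambda_n$.

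Huang & Zhang (1994) found the pointwise limit law of the NPMLE of $f$. They also bounded the distance between its integral $\hat F_n$ and $\mathbb F_n$. Huang & Wellner (1995) proved in all three cases that the two estimators differ by $o_p(n^{-1/3})$ at a fixed point with continuous non-zero derivative. In their remark 2.3 they asked for a finer description. They conjectured there that $n^{2/3}(\hat F_n-\mathbb F_n)(t_0)$ has a limit in law which is non-positive with positive probability. Lopuhaä & Nane (2013) extended the pointwise theory of both estimators to the Cox model.

Much of the later theory concerns the Grenander-type estimator alone. Examples are its $L_p$ and supremum errors (Durot, 2007; Durot *et al.*, 2012) and the general framework of Westling & Carone (2020). The gap between a cumulative estimator and its LCM is also well understood. Kiefer & Wolfowitz (1976), Durot & Lopuhaä (2014) and Fang (2019) bound its supremum. Wang (1994), Kulikov & Lopuhaä (2008) and Lopuhaä & Musta (2018) give limit laws for its value at a point or for its integral. We know of no earlier uniform comparison of the two slope estimators, and of no answer to the conjecture.

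Our starting point is that the NPMLE is exactly the Grenander-type estimator of a slightly perturbed cumulative estimator, and that the *slope* of the perturbation is governed by the gap. As a result the two slope estimators are as close as a cumulative estimator is to its majorant. For densities the perturbation also has a non-local part, which accumulates the gap over the whole past. This part decides the conjecture.

Section 2 states the results. Section 3 characterizes the NPMLEs and derives the perturbation identity. Section 4 treats consistency and the uniform bound. Section 5 contains the local convergence theorems, which are applied in section 6. The non-local term is analysed in section 7.

## 2. Main results

The following notation covers the three cases.

| Case | $a$ | $A$ | $A_n$ | $K$ | $\sigma$ |
|---|---|---|---|---|---|
| (D) | $f$ | $F$ | $\mathbb F_n$ | $\bar G$ | $+1$ |
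| (H−) | $\lambda$ | $\Lambda$ | $\Lambda_n$ | $\bar H$ | $+1$ |
| (H+) | $\lambda$ | $\Lambda$ | $\Lambda_n$ | $\bar H$ | $-1$ |

Let $\sigma\tilde A_n$ be the LCM of $\sigma A_n$ on $[0,T_{(n)}]$, or on $[0,T_{(n)})$ in case (H+). The slope of $\tilde A_n$ is $\tilde a_n$. The NPMLE, described in section 3, is $\hat a_n$, and $\hat A_n(t)=\int_0^t\hat a_n$. Both slopes are left continuous if $\sigma=1$ and right continuous if $\sigma=-1$.

In case (H+) we assume throughout that $\Lambda(\tau_H)<\infty$ if $\tau_H<\infty$. This is weaker than the tail condition of Huang & Wellner (1995).

The first theorem uses points $0<\tau<\tau_1<\tau_2<\tau_H$ such that

$$a\text{ is constant neither on }(\tau,\tau_1)\text{ nor on }(\tau_1,\tau_2).\tag{1}$$

Write $\rho_n=\sup_{[0,\tau_1]}|\tilde A_n-A_n|$.

**Theorem 2.1**

*Assume (D), (H−) or (H+), and (1).*

*(a) Let $\omega$ be concave and non-decreasing, with $G(t)-G(s)\le\omega(t-s)$ for $0\le s\le t\le\tau_1$. There is a constant $C$, depending only on $\bar H(\tau_1)$, such that with probability tending to one*

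$$|\hat a_n(t)-\tilde a_n(t)|\le C\{1+\tilde a_n(t)\}\Big\{\rho_n+\omega(\rho_n)+\frac{\log n}{n}\Big\}\quad\text{for all }0<t\le\tau.$$

*(b) If $a$ is bounded and $G$ is Lipschitz on $(0,\tau_2]$, then*

$$\sup_{0<t\le\tau}|\hat a_n(t)-\tilde a_n(t)|=O_p(n^{-1/2}).$$

*The supremum is $o_p(n^{-1/2})$ if, in addition, $a$ is strictly monotone on $(0,\tau_2]$. It is $O_p((\log n/n)^{2/3})$ if $|a(t)-a(s)|\ge\varepsilon|t-s|$ on $(0,\tau_2]$ for some $\varepsilon>0$.*

Where the derivatives exist, put

$$\ell=-\frac{K'}{K},\qquad c=\Big(\frac{2a^2}{K^2|a'|}\Big)^{1/3},$$

with $c=\infty$ where $a'=0$. Let $W$ be two-sided standard Brownian motion, and consider the gap between $W(x)-x^2$ and its LCM. Let $\zeta$ be the gap at $0$. Let $\Xi$ be the average of the gap over the linear piece of the LCM which contains $0$. Put $\kappa=E\zeta$.

**Theorem 2.2**

*Assume (D), with $f$ bounded. Let $0<t_0<t_1<\tau_H$. Suppose that $G$ is Lipschitz on $[0,t_1]$, that $f$ and $G$ are differentiable at $t_0$, and that $f'(t_0)<0$. Define*

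$$m(s)=\inf_{0<t\le t_1,\ t\ne s}\frac{|f(t)-f(s)|}{|t-s|},\qquad b=\kappa\int_0^{t_0}\frac{c}{\bar H}\,dG.$$

*(a) If $\int_0^{t_0}m(s)^{-1/3}\,ds<\infty$, then $b<\infty$ and, jointly,*

$$n^{2/3}(\hat f_n-\tilde f_n)(t_0)\xrightarrow{d}f(t_0)\,b-\ell(t_0)c(t_0)\,\Xi,\tag{2}$$

$$n^{2/3}(\hat F_n-\mathbb F_n)(t_0)\xrightarrow{d}D=c(t_0)\,\zeta-\bar F(t_0)\,b,\tag{3}$$

$$n^{2/3}(\hat F_n-\tilde F_n)(t_0)\xrightarrow{p}-\bar F(t_0)\,b.\tag{4}$$

*(b) If $b=\infty$, then the left side of (2) tends to $+\infty$ in probability, and the left sides of (3) and (4) tend to $-\infty$.*

**Theorem 2.3**

*Assume (D), (H−) or (H+). Let $J\subset(0,\tau_H)$ be a compact interval of positive length. Suppose that $a$ and $G$ are continuously differentiable in a neighbourhood of $J$, and that $a'\ne0$ on $J$. In case (D) suppose also that the hypotheses of theorem 2.2(a) hold with $t_0=\max J$. Then*

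$$\Big(\frac n{\log n}\Big)^{2/3}\sup_{t\in J}|\hat a_n(t)-\tilde a_n(t)|\xrightarrow{p}\frac18\max_{t\in J}\ell(t)c(t).$$

*Remark 2.1.* Theorem 2.1(b) allows jumps, flat stretches and points of non-differentiability of $a$, and its supremum extends down to the origin. Its price, compared with the pointwise theorem of Huang & Wellner, is that $a$ is bounded and $G$ is Lipschitz. Part (a) needs neither condition. Theorem 2.3 shows that the last rate in theorem 2.1(b) cannot be improved. None of the results covers a neighbourhood of $\tau_H$. □

*Remark 2.2.* We have $\zeta\le\sup_x\{W(x)-x^2\}$, which is smaller than any given $\varepsilon>0$ with positive probability. Hence $\Pr(D<0)>0$ whenever $G(t_0)>0$. So (3) proves the conjecture of Huang & Wellner under the hypotheses of part (a), and identifies the limit.

Part (b) shows that their local hypotheses do not suffice. It applies, for example, when $f$ is constant on a subinterval of $(0,t_0)$ with positive $G$-mass. For another example, suppose that $f$ is $C^1$ with $|f'(s)|\asymp|s-s_0|^k$ on $(0,t_1]$, where $k\ge0$ and $0\le s_0<t_0$, and that $G'$ is continuous and positive. Then $m(s)\asymp|s-s_0|^k$, so the conjecture is true for $k<3$ and false for $k\ge3$. We do not treat the case in which $b<\infty$ but $\int_0^{t_0}m^{-1/3}=\infty$. □

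*Remark 2.3.* The density simulations of Huang & Wellner use $\bar F(t)=e^{-t}$ and $\bar G(t)=e^{-t/2}$. There $c\equiv2^{1/3}$ and $\ell\equiv1/2$. The limit in (2) is $2^{-2/3}\{\kappa F(t_0)-\Xi\}$, and the constant in theorem 2.3 is $2^{1/3}/16$ for every $J$. □

## 3. Characterization of the NPMLEs

Write the empirical distribution function of the $T_i$ as $\mathbb H_n=\mathbb H_n^{uc}+\mathbb H_n^c$, the sum of its uncensored and censored parts. Let $\mathbb G_n$ be the Kaplan–Meier estimator of $G$. Almost surely there are no ties, and then

$$\bar{\mathbb F}_n\bar{\mathbb G}_n=\bar{\mathbb H}_n,\qquad d\mathbb H_n^{uc}=\bar{\mathbb G}_n\,d\mathbb F_n,\qquad d\mathbb H_n^c=\bar{\mathbb F}_n\,d\mathbb G_n.$$

The *knots* of $\hat a_n$ or $\tilde a_n$ are $0$ and its jump points. A *block* is an interval $(u,v]$ between consecutive knots. The gap $\Gamma_n=\sigma(\tilde A_n-A_n)$ is non-negative and vanishes at the knots of $\tilde a_n$. In case (H+), values at knots always mean left limits, and $(u,v]$ is to be read as $[u,v)$. Functions of bounded variation are identified with their measures, and $|I|$ is the length of an interval $I$.

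In each case we shall define a non-increasing step function $K_n$ and put

$$V_n(t)=\sigma\Big\{\int_0^tK_n\hat a_n\,ds-\mathbb H_n^{uc}(t)\Big\}.\tag{5}$$

### 3.1. The NPMLE of a density

The NPMLE maximizes $\int\log f\,d\mathbb H_n^{uc}+\int\log\bar F\,d\mathbb H_n^c$. The maximum is taken over the convex hull of the zero function and the uniform densities $1_{(0,x]}/x$, $x\in\{T_1,\dots,T_n\}$. Any maximizer may be used. Put

$$S_n=1-\hat F_n,\qquad K_n(t)=1-\int_{(0,t]}\frac{d\mathbb H_n^c}{S_n}.$$

Both (5) and this definition give step-by-step the same differential for the two sides of

$$K_nS_n=\bar{\mathbb H}_n-V_n,\tag{6}$$

namely $-K_n\hat f_n\,ds-d\mathbb H_n^c$. Since both sides equal one at $0$, (6) holds.

The first assertion below is the optimality condition of Huang & Zhang (1994) and Huang & Wellner (1995, th. 3.1). The second is a relative of Huang & Zhang's bound on $\hat F_n-\mathbb F_n$.

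**Lemma 3.1**

*$V_n\ge0$, with equality at the knots of $\hat f_n$. Moreover $V_n(t)\le\sup_{[0,t]}\Gamma_n$ for $t<T_{(n)}$.*

*Proof.* The derivative of the log-likelihood at $\hat f_n$ towards the zero function is $-K_n(\infty)$. Hence $K_n\ge0$. The derivative towards $1_{(0,x]}/x$ is $\Psi(x)/x$, where

$$\Psi(x)=\int_{(0,x]}\frac{d\mathbb H_n^{uc}}{\hat f_n}-\int_0^xK_n\,ds.$$

So $\Psi\le0$ at the observations, with equality at the knots. As $\Psi$ is non-increasing between observations, $\Psi\le0$ everywhere. Since $dV_n=-\hat f_n\,d\Psi$, we have $V_n=-\hat f_n\Psi$ on each block, and $V_n=0$ after the last knot. This proves the first assertion.

A censored observation cannot be a knot. Otherwise $V_n$ would be strictly increasing just before it, and continuous and zero at it.

By (6), at a censored observation $s$ the function $K_n$ is multiplied by $1-1/[n\{\bar{\mathbb H}_n(s-)-V_n(s)\}]$. The function $\bar{\mathbb G}_n$ is multiplied by $1-1/\{n\bar{\mathbb H}_n(s-)\}$. Hence $K_n\le\bar{\mathbb G}_n$.

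At a knot below $T_{(n)}$, (6) gives $K_nS_n=\bar{\mathbb G}_n\bar{\mathbb F}_n$, so $\hat F_n\le\mathbb F_n$ there. If $T_{(n)}$ is a knot, it is uncensored and $\mathbb F_n(T_{(n)})=1$. Now $\hat F_n$ is linear on blocks and constant after its last knot, while $\tilde F_n$ is concave and non-decreasing. Therefore $S_n\ge\tilde S_n:=1-\tilde F_n$ on $[0,T_{(n)}]$.

If $\tilde S_n(t)=0$, then $V_n(t)\le\bar{\mathbb F}_n(t)=\Gamma_n(t)$. Otherwise

$$K_n(t)\ge1-\int_{(0,t]}\frac{d\mathbb H_n^c}{\tilde S_n}=\bar{\mathbb G}_n(t)-\int_{(0,t]}\frac{\Gamma_n}{\tilde S_n}\,d\mathbb G_n.$$

Since $\tilde S_n$ is non-increasing, (6) yields

$$V_n(t)\le\bar{\mathbb H}_n(t)-K_n(t)\tilde S_n(t)\le\bar{\mathbb G}_n(t)\Gamma_n(t)+\int_{(0,t]}\Gamma_n\,d\mathbb G_n\le\sup_{[0,t]}\Gamma_n.\qquad\square$$

### 3.2. The NPMLE of a hazard rate

Here $K_n=\bar{\mathbb H}_n$, and $T_{(n)}$ is counted as a knot. In case (H−), $\hat\lambda_n$ is the left slope of the LCM of the diagram $(\int_0^tK_n,\ \mathbb H_n^{uc}(t))$, $0\le t\le T_{(n)}$. In case (H+) it is the right slope of the greatest convex minorant of $(\int_0^tK_n,\ \mathbb H_n^{uc}(t-))$; see Marshall & Proschan (1965) and Padgett & Wei (1980). The ordinates in th. 3.2 of Huang & Wellner (1995) differ from the latter by one observation. Such a shift moves the knots, so our choice is part of the statement of the uniform results.

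**Lemma 3.2**

*The conclusions of lemma 3.1 hold in cases (H−) and (H+).*

*Proof.* The first assertion restates the definition. Put $\Delta=\sigma(\hat\Lambda_n-\Lambda_n)$, so that $d\Delta=dV_n/K_n(s-)$. We use the product rule

$$d(V_n/K_n)=dV_n/K_n(s-)+V_n\,d(1/K_n).\tag{7}$$

At every knot $x$, including $T_{(n)}$, it gives $\Delta(x)=-\int_{(0,x)}V_n\,d(1/K_n)\le0$. Thus $\sigma\hat\Lambda_n\le\sigma\tilde\Lambda_n$ at the knots of $\hat\lambda_n$, and by concavity everywhere. In other words, $\Delta\le\Gamma_n$. Integration by parts now gives

$$V_n(t)=\bar{\mathbb H}_n(t)\Delta(t)+\int_{(0,t]}\Delta\,d\mathbb H_n\le\sup_{[0,t]}\Gamma_n.\qquad\square$$

### 3.3. A common representation

Let $E_n$ be the event that $\bar{\mathbb H}_n(\tau_1)\ge\frac34\bar H(\tau_1)$ and $\rho_n\le\varepsilon_0$, where $\varepsilon_0\le\frac14\bar H(\tau_1)$. We work on $E_n$ and on $[0,\tau_1]$. There $V_n\le\rho_n$ and $K_n\ge\frac12\bar H(\tau_1)$. In case (D), (6) gives the same lower bound for $S_n$.

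Put $\Phi_n=V_n/K_n$. Let $R_n=\bar{\mathbb G}_n/K_n-1$ in case (D), and $R_n=0$ otherwise. Then $d\mathbb H_n^{uc}/K_n(s-)=(1+R_n)\,dA_n$. So (5) and (7) give the basic identity

$$\sigma(\hat A_n-A_n)=\Phi_n-P_n,\qquad dP_n=V_n\,d(1/K_n)-R_n\,dA_n,\quad P_n(0)=0.\tag{8}$$

The function $\Phi_n$ is non-negative and vanishes at the knots of $\hat a_n$. Hence, *up to any of these knots, $\sigma\hat A_n$ is the LCM of $\sigma A_n-P_n$, and $\Phi_n$ is the corresponding gap.*

In case (D), dividing (6) by $K_n$ shows that $P_n=R_n\bar{\mathbb F}_n$. Comparing differentials with (8) gives $\bar{\mathbb F}_n\,dR_n=V_n\,d(1/K_n)$. Thus

$$P_n=R_n\bar{\mathbb F}_n,\qquad R_n(t)=\int_{(0,t]}\frac{\Phi_n(s)\,d\mathbb H_n^c(s)}{\bar{\mathbb F}_n(s)S_n(s)K_n(s-)}.\tag{9}$$

In all cases, with $|P_n|$ the total variation measure,

$$d(1/K_n)+dA_n\le C\,d\mathbb H_n,\qquad0\le R_n\le C\rho_n,\qquad|P_n|\le C\rho_n\mathbb H_n.\tag{10}$$

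We choose $\varepsilon_0$ so small that $R_n\le1$. The next lemma is a form of the max–min formula of isotonic regression (Robertson *et al.*, 1988).

**Lemma 3.3**

*On $E_n$, suppose that the blocks $(\hat u,\hat v]$ of $\hat a_n$ and $(\tilde u,\tilde v]$ of $\tilde a_n$ containing $t$ lie in $[0,\tau_1]$. Put $I=(\hat u,\tilde v]$ and $I'=(\tilde u,\hat v]$. Then*

$$\frac{\sigma A_n(I')}{|I'|}\le\sigma\tilde a_n(t)\le\frac{\sigma A_n(I)}{|I|},\tag{11}$$

$$\frac{P_n(I')}{|I'|}\le\sigma(\tilde a_n-\hat a_n)(t)\le\frac{P_n(I)}{|I|}.\tag{12}$$

*Proof.* The majorant $\sigma\tilde A_n$ touches $\sigma A_n$ at $\tilde v$, and its slope on $I$ is at least $\sigma\tilde a_n(t)$. This gives the right half of (11). It also touches at $\tilde u$, and its slope on $I'$ is at most $\sigma\tilde a_n(t)$. This gives the left half. The same argument for the majorant $\sigma\hat A_n$ of $\sigma A_n-P_n$ gives

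$$\frac{(\sigma A_n-P_n)(I)}{|I|}\le\sigma\hat a_n(t)\le\frac{(\sigma A_n-P_n)(I')}{|I'|}.$$

Subtraction yields (12). □

## 4. Consistency and the uniform bound

Assume (1).

**Lemma 4.1**

*$\Pr(E_n)\to1$, and $\hat A_n,\tilde A_n\to A$ in probability, uniformly on $[0,\tau_1]$. Any fixed open subinterval of $(0,\tau_1)$ on which $a$ is not constant contains knots of both estimators with probability tending to one. For $\tilde a_n$ this also holds for subintervals of $(0,\tau_2)$.*

*Proof.* We claim that $\varepsilon_n=\sup_{t\le T_{(n)}}|A_n(t)-A(t)|/(1+t)\to_p0$. In case (D) this follows from the uniform consistency of $\mathbb F_n$ on $[0,\tau_H)$ (Stute & Wang, 1993).

For hazards, $M(t)=\Lambda_n(t)-\Lambda(t\wedge T_{(n)})$ is a martingale, and

$$EM(t)^2=E\int_0^{t\wedge T_{(n)}}\frac{d\Lambda(s)}{n\bar{\mathbb H}_n(s-)}=E\sum_{s\le t}\{\Lambda_n(s)-\Lambda_n(s-)\}^2\le\frac{\pi^2}6.$$

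The integrand is at most one and $\Lambda(t\wedge\tau_H)<\infty$. So $EM(t)^2\to0$ for fixed $t$, by dominated convergence. Doob's inequality on $[0,L]$ and on $[0,\infty)$, with $L$ large, proves the claim.

As in Marshall's (1970) lemma, $\sigma A(t)+\varepsilon_n(1+t)$ is a concave majorant of $\sigma A_n$. Hence $|\tilde A_n(t)-A(t)|\le\varepsilon_n(1+t)$. It follows that $\rho_n\to_p0$ and $\Pr(E_n)\to1$. By (8) and (10), $|\hat A_n-A_n|\le C\rho_n$ on $[0,\tau_1]$. The statements about knots hold because a uniform limit of affine functions is affine. □

Split the half-line into at most $n$ cells, each of $G$-mass between $\log n/n$ and $2\log n/n$. By Chernoff's bound, with probability tending to one no cell contains more than $C\log n$ of the $Y_i$. On that event

$$\mathbb H_n^c(I)\le C\{G(I)+\log n/n\}\quad\text{for all intervals }I.\tag{13}$$

Call a sample *good* if $E_n$ and (13) hold, both estimators have knots in $(\tau,\tau_1)$, and $\tilde a_n$ has a knot in $(\tau_1,\tau_2)$. The sample is good with probability tending to one.

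We use the strong approximation of Burke *et al.* (1988); see also Major & Rejtő (1988). Let $\gamma(t)=\int_0^td\Lambda/\bar H$. Let $\theta=\bar F$ in case (D), and $\theta=1$ otherwise. For each $n$ the sample can be constructed jointly with a standard Brownian motion $B$ so that

$$\sup_{[0,\tau_2]}|A_n-A_n^*|=O_p(n^{-1}\log^2n),\qquad A_n^*=A+n^{-1/2}\mathbb M,\quad\mathbb M=\theta\cdot(B\circ\gamma).\tag{14}$$

Our assertions concern only the law of each sample, so we may use the same $B$ for all $n$.

Let $\Gamma_n^*$ be the gap between $\sigma A_n^*$ and its LCM on $[0,\tau_2]$. For a good sample, $\sigma\tilde A_n$ agrees on $[0,\tau_1]$ with the LCM of $\sigma A_n$ restricted to $[0,\tau_2]$. Taking the LCM is a contraction in the supremum norm, so

$$\sup_{[0,\tau_1]}|\Gamma_n-\Gamma_n^*|=O_p(n^{-1}\log^2n).\tag{15}$$

Raising the line of slope $\sigma a(s)$ until it majorizes $\sigma A_n^*$ shows that

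$$\Gamma_n^*(s)\le\sup_{t\le\tau_2}\big\{n^{-1/2}|\mathbb M(t)-\mathbb M(s)|-Q(s,t)\big\},\qquad Q(s,t)=\Big|\int_s^t\{a(y)-a(s)\}\,dy\Big|.\tag{16}$$

In particular $\rho_n=O_p(n^{-1/2})$. Together with (10) and (14), this gives

$$\rho_n+\sup_{[0,\tau_1]}\big(|K_n-K|+|\mathbb H_n-H|\big)=O_p(n^{-1/2}).\tag{17}$$

Finally, let $h=(\log n/n)^{1/3}$. By Lévy's modulus of continuity, for each $C$ there is a finite random variable $\Omega$ such that

$$n^{-1/2}|\mathbb M(t)-\mathbb M(s)|\le\Omega h^2(1+|t-s|/h)\tag{18}$$

for all $n\ge2$ and all $s,t\in[0,\tau_2]$ with $|\gamma(t)-\gamma(s)|+|\theta(t)-\theta(s)|\le C|t-s|$.

*Proof of theorem 2.1.* (a) Take a good sample and $0<t\le\tau$, so that lemma 3.3 applies. By (8), (11) and (12),

$$\sigma(\tilde a_n-\hat a_n)(t)\ge-R_n(\hat v)\tilde a_n(t).\tag{19}$$

In particular $\hat a_n(t)\le2\tilde a_n(t)$ when $\sigma=1$.

Put $\bar V=\sup_IV_n\le\rho_n$. We claim that

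$$\max\{\bar V,\ \mathbb H_n^{uc}(I)\}\le2\tilde a_n(t)|I|.\tag{20}$$

If $\sigma=1$, then $V_n(\hat u)=0$ gives, for $s\in I$,

$$V_n(s)+\mathbb H_n^{uc}((\hat u,s])=\int_{\hat u}^sK_n\hat a_n\le\hat a_n(t)|I|.$$

If $\sigma=-1$, then $\bar V\le\mathbb H_n^{uc}(I)\le\Lambda_n(I)\le\tilde a_n(t)|I|$ by (11). This proves (20).

By (8), (10), (12) and (13),

$$\sigma(\tilde a_n-\hat a_n)(t)\le C\frac{\bar V}{|I|}\Big\{\mathbb H_n^{uc}(I)+\omega(|I|)+\frac{\log n}n\Big\}.$$

The first and third terms are bounded by means of (20). The quantity $\bar V\omega(|I|)/|I|$ is at most $\omega(\bar V)$ if $|I|\ge\bar V$, by concavity. Otherwise it is at most $2\tilde a_n(t)\omega(\bar V)$, by (20). Thus

$$\sigma(\tilde a_n-\hat a_n)(t)\le C\{1+\tilde a_n(t)\}\{\bar V+\omega(\bar V)+\log n/n\}.\tag{21}$$

Here $\omega$ is needed as a modulus of $G$ only on $I$. Now (19), (21) and (10) prove (a).

(b) First, $\sup_{(0,\tau]}\tilde a_n=O_p(1)$. If $\sigma=-1$, this follows from $\tilde a_n(\tau)\le\tilde A_n(\tau_1)/(\tau_1-\tau)$. If $\sigma=1$, the supremum is at most $C\sup_{x>0}\mathbb H_n^{uc}(x)/x$. This is $O_p(1)$ because $F(x)\le Cx$ and, by Daniels' theorem, the empirical distribution function of the $X_i$ is $O_p(1)F$ uniformly (Shorack & Wellner, 1986, ch. 9).

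It remains to bound $\rho_n$. The three bounds are of a familiar kind (see section 1), and follow from (15) and (16). The first is contained in (17). If $a$ is strictly monotone, $Q(s,t)$ is bounded away from zero on $|t-s|\ge\delta$ for every $\delta>0$. Uniform continuity of $\mathbb M$ then gives $\rho_n=o_p(n^{-1/2})$. Under the last condition $Q(s,t)\ge\varepsilon(t-s)^2/2$, and (18) gives $\sup\Gamma_n^*\le h^2\{\Omega+\Omega^2/(2\varepsilon)\}$. □

## 5. Local convergence theorems

For a function $z$ on an interval, let $\mathcal Dz$ be its LCM minus $z$. Let $z$ be continuous on $\mathbb R$ with $z(x)\le C-\varepsilon x^2$ for some $\varepsilon>0$. Call $z$ *regular* if $\mathcal Dz(0)>0$ and the tangent to its LCM at $0$ meets its graph at exactly two points $\xi_-<0<\xi_+$. In that case let $\Xi(z)$ be the average of $\mathcal Dz$ over $[\xi_-,\xi_+]$.

**Lemma 5.1**

*Let $z_n$ be bounded functions on bounded intervals which exhaust $\mathbb R$. Suppose that $z_n\to z$ locally uniformly, that $z$ is continuous, and that $z_n(x)\le C-\varepsilon x^2$. Then $\mathcal Dz_n\to\mathcal Dz$ locally uniformly.*

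*Suppose also that $x_n\le0\le y_n$ are the ends of a maximal linear piece of the LCM of $z_n$. Then $x_n$, $y_n$ and the slope of the piece are bounded, and all limit points of $x_n$ and $y_n$ are zeros of $\mathcal Dz$. If $z$ is regular, $(x_n,y_n)\to(\xi_-,\xi_+)$.*

*Proof.* The LCM of $z_n$ lies between $z_n$ and $C-\varepsilon x^2$. So its supporting lines at points of $[-L,L]$ have bounded slopes and intercepts. Outside a fixed interval $[-L',L']$ these lines exceed $z_n+1$. Hence on $[-L,L]$ the LCM depends only on the restriction of $z_n$ to $[-L'-1,L'+1]$. The same holds for $z$, and the contraction property gives the first claim.

The points $x_n,y_n$ are contact points of such a line with the closure of the graph of $z_n$. Along subsequences the lines converge to a supporting line of the LCM of $z$ at $0$. This line meets the graph of $z$ at the limits of $x_n$ and $y_n$. The remaining claims follow. □

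Now let $n^{-1/3}\le h_n\to0$ and $t_n\to t_*\in(0,\tau)$. For $t_n+h_nx\in[0,\tau_1]$ define

$$z_n(x)=\sigma h_n^{-2}\{A_n(t_n+h_nx)-A_n(t_n)-a(t_n)h_nx\}.$$

**Lemma 5.2**

*Suppose that $a$ is continuous at $t_*$. Suppose that either $G$ is $C^1$ near $t_*$, or $t_n\equiv t_*$ and $G$ is differentiable at $t_*$. Consider a fixed sequence of good samples for which $z_n\to z$ as in lemma 5.1 and the left side of (17) is $o(h_n)$. Then the following hold.*

*(a) Both $h_n^{-2}\Phi_n(t_n+h_n\cdot)$ and $h_n^{-2}\Gamma_n(t_n+h_n\cdot)$ converge locally uniformly to $\mathcal Dz$.*

*(b) The ends of the two blocks containing $t_n$ are $t_n+O(h_n)$, and after rescaling their limit points are zeros of $\mathcal Dz$. On these blocks $R_n=R_n(t_n)+O(h_n^3)$. Also $\tilde a_n(t_n)\to a(t_*)$.*

*(c) If the rescaled ends of an interval $I_n$ converge to $x\le y$, then*

$$h_n^{-3}\int_{I_n}V_n\,d(1/K_n)\to\ell(t_*)\int_x^y\mathcal Dz.$$

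*(d) If $z$ is regular, then*

$$\sigma(\tilde a_n-\hat a_n)(t_n)=h_n^2\{\ell(t_*)\Xi(z)+o(1)\}-R_n(t_n)\{a(t_*)+o(1)\}.$$

*Proof.* The hypotheses give $|H(t)-H(t_n)|\le C|t-t_n|$ for all $t$. So by (10) the function $p_n(x)=h_n^{-2}\{P_n(t_n+h_nx)-P_n(t_n)\}$ satisfies

$$|p_n(x)|\le Ch_n^{-1}\rho_n(1+|x|)=o(1)(1+|x|).$$

Hence lemma 5.1 applies to both $z_n$ and $z_n-p_n$, with the same limit $z$. Restrict $z_n$ to the range up to a knot of $\tilde a_n$ in $(\tau,\tau_1)$, and $z_n-p_n$ to the range up to such a knot of $\hat a_n$. By (8), their gaps are the rescaled $\Gamma_n$ and $\Phi_n$. This proves (a) and the statements in (b) about the blocks and $\tilde a_n$.

Since $\sup|K_n-K|=o(h_n)$, for every $x$ we have

$$h_n^{-1}\Big\{\frac1{K_n(t_n+h_nx)}-\frac1{K_n(t_n)}\Big\}\to\frac{\ell(t_*)}{K(t_*)}\,x.$$

The corresponding positive measures therefore converge vaguely. Together with (a) and $V_n=K_n\Phi_n$, this proves (c). The statement about $R_n$ follows from (c) and $\bar{\mathbb F}_n\,dR_n=V_n\,d(1/K_n)$.

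If $z$ is regular, the rescaled ends of both $I$ and $I'$ in lemma 3.3 converge to $\xi_\pm$. Also $A_n(I)=a(t_n)|I|+O(h_n^2)$, and likewise for $I'$. Inserting (8) and (c) in the two sides of (12) gives (d). □

Both lemmas have versions in distribution. In these, $z_n$ converges in law, the constant $C$ in its bound is $O_p(1)$, and $o$ is replaced by $o_p$. They follow by applying Skorokhod's representation along subsequences.

Put $\alpha=(a/K)^{1/2}$ and $\beta=|a'|/2$, so that $\alpha^2=\theta^2\gamma'$ and $c=\alpha^{4/3}\beta^{-1/3}$. For the next lemma, assume (D) with $f$ bounded, and define $m$ as in theorem 2.2 with $t_1=\tau_2$. For $0<s<\tau_2$ put

$$z_{n,s}^*(x)=n^{2/3}\{A_n^*(s+n^{-1/3}x)-A_n^*(s)-f(s)n^{-1/3}x\}.$$

Part (a) below is essentially th. 5.3 of Huang & Wellner (1995). For the structure of the majorant in (c), see also Groeneboom (1989).

**Lemma 5.3**

*(a) If $f$ is differentiable at $s$, then $z_{n,s}^*$ converges in law, locally uniformly, to $z_s(x)=\alpha(s)W(x)-\beta(s)x^2$. At two distinct such points the convergence is joint and the limits are independent.*

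*(b) If $m(s)>0$, then $z_{n,s}^*(x)\le O_p(1)-m(s)x^2/4$ uniformly in $x$. Moreover $\|n^{2/3}\Gamma_n^*(s)\|_{L_4}\le Cm(s)^{-1/3}$, with $C$ independent of $n$ and $s$.*

*(c) If $\beta(s)>0$, then $z_s$ is almost surely regular, and $(\mathcal Dz_s(0),\Xi(z_s))$ has the law of $c(s)(\zeta,\Xi)$.*

*Proof.* (a) The drift converges by differentiability of $f$ at $s$. The variation of $\theta$ contributes $O_p(n^{-1/6})$. What remains is a rescaled increment of $B\circ\gamma$, and $\gamma$ is differentiable at $s$. Brownian scaling and independence of increments complete the proof.

(b) Since $\theta$ and $\gamma$ are Lipschitz, Doob's inequality gives $\|\sup_{|t-s|\le y}|\mathbb M(t)-\mathbb M(s)|\|_{L_8}\le Cy^{1/2}$ for all $y>0$. Summing over $y=2^jd$, $j\ge0$, shows that

$$\Omega(s,d)=\sup_{t\le\tau_2}\frac{|\mathbb M(t)-\mathbb M(s)|}{d^{1/2}(1+|t-s|/d)}$$

is bounded in $L_8$, uniformly in $s$ and $d>0$. Also $Q(s,t)\ge m(s)(t-s)^2/2$. Taking $d=n^{-1/3}$ gives the first claim. Taking $d=\{nm(s)^2\}^{-1/3}$ in (16) gives

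$$n^{2/3}\Gamma_n^*(s)\le m(s)^{-1/3}\{\Omega(s,d)+\Omega(s,d)^2/2\},$$

which proves the second.

(c) Brownian scaling gives the statement about the law. Since $\limsup_{x\downarrow0}W(x)/x=\infty$, we have $\mathcal Dz_s(0)>0$. So the tangent at $0$ touches the graph on both sides of $0$.

Suppose that it touches at three points $x_1<x_2<x_3$, and choose rationals $x_2<q<q'<x_3$. The tangent extends one of the countably many linear pieces of the LCM of $z_s$ on $(-\infty,q]$. The supremum over $[q',\infty)$ of $z_s$ minus this line is zero. Given the increments of $W$ outside $[q,q']$, that supremum equals $\alpha(s)\{W(q')-W(q)\}$ plus a constant. The event therefore has probability zero. □

## 6. Proofs of theorems 2.2 and 2.3

Under the hypotheses of theorem 2.2 take $\tau_2=t_1$. Since $f'(t_0)<0$, we can choose $t_0<\tau<\tau_1<\tau_2$ satisfying (1), and $m(t_0)>0$. By (14), (17) and lemma 5.3, lemma 5.2 applies in distribution with $t_n\equiv t_0$ and $h_n=n^{-1/3}$. The remaining ingredient is proved in section 7.

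**Lemma 6.1**

*Under the hypotheses of either part of theorem 2.2, $n^{2/3}R_n(t_0)\to_pb$.*

*Proof of theorem 2.2.* By lemmas 5.2 and 5.3, $n^{2/3}(\Phi_n-\Gamma_n)(t_0)\to_p0$ and, jointly,

$$n^{2/3}\Phi_n(t_0)\xrightarrow{d}c(t_0)\zeta,$$

$$n^{2/3}\big[(\hat f_n-\tilde f_n)(t_0)-R_n(t_0)\{f(t_0)+o_p(1)\}\big]\xrightarrow{d}-\ell(t_0)c(t_0)\Xi.$$

By (8) and (9),

$$\hat F_n-\mathbb F_n=\Phi_n-R_n\bar{\mathbb F}_n,\qquad\hat F_n-\tilde F_n=\Phi_n-\Gamma_n-R_n\bar{\mathbb F}_n.$$

Both parts now follow from lemma 6.1. In part (a), $b$ is finite because $|f'|\ge m$ and $\kappa<\infty$; the latter follows from lemmas 5.1 and 5.3. □

For theorem 2.3 we use the functional form of Lévy's modulus of continuity (Révész, 1979; Mueller, 1981; de Acosta, 1985). After Brownian rescaling it reads as follows. Almost surely, for every $L>0$ and every compact interval $U\subset(0,\infty)$ of positive length, the set of functions

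$$x\mapsto\frac{B(u+hx)-B(u)}{\{2h\log(1/h)\}^{1/2}},\quad|x|\le L,\qquad u\in U,$$

converges as $h\downarrow0$, in the Hausdorff metric of $C[-L,L]$, to the set of absolutely continuous $\phi$ with $\phi(0)=0$ and $\int_{-L}^L\phi'^2\le1$.

*Proof of theorem 2.3.* Choose $\max J<\tau<\tau_1<\tau_2$ inside a neighbourhood of $J$ on which $a$ and $G$ are $C^1$ and $a'\ne0$. Then (1) holds, and $a>0$ on $J$. Put $h_n=(\log n/n)^{1/3}$.

By (14), (17) and lemma 6.1, every subsequence has a further subsequence along which, almost surely:

- the samples are eventually good;
- the left side of (17) is $o(h_n)$;
- the error in (14) and $R_n(\max J)$ are $o(h_n^2)$.

It suffices to prove convergence along this subsequence, for a fixed outcome at which these statements, (18) and the functional modulus hold.

For $s\in J$ and $t\le\tau_2$, the Lipschitz condition in (18) holds uniformly, and $Q(s,t)\ge\varepsilon(t-s)^2$ for some $\varepsilon>0$. So for any $t_n\in J$ the functions $z_n$ satisfy the quadratic bound of lemma 5.1. Also

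$$n^{-1/2}\{2h_n\log(1/h_n)\}^{1/2}\sim(2/3)^{1/2}h_n^2.$$

The function $\gamma$ is $C^1$ with positive derivative near $J$, and the variation of $\theta$ contributes $O(n^{-1/2}h_n)=o(h_n^2)$. The functional modulus and a diagonal argument therefore give two facts.

(i) Every sequence $t_n\in J$ has a subsequence along which $t_n\to t_*$ and $z_n\to z$ locally uniformly, where

$$z(x)=(2/3)^{1/2}\alpha\phi(x)-\beta x^2,\qquad\phi(0)=0,\quad\int_{\mathbb R}\phi'^2\le1.\tag{22}$$

Here $\alpha$ and $\beta$, and $c$ and $\ell$ below, are evaluated at $t_*$.

(ii) For each $t_*\in J$ and each $z$ of the form (22), there are $t_n\in J$ with $t_n\to t_*$ and $z_n\to z$.

*Upper bound.* Let $z$ be as in (22). Take a component of $\{\mathcal Dz>0\}$, with length $L$ and midpoint $x_0$. On it the LCM is the chord. Integration by parts and the Cauchy–Schwarz inequality show that the average of $\mathcal Dz$ over the component is

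$$\frac1L\int_{x_0-L/2}^{x_0+L/2}(x-x_0)z'(x)\,dx\le\alpha\Big(\frac L{18}\Big)^{1/2}-\frac{\beta L^2}6\le\frac c8.$$

The last bound is attained at $L=\frac12(\alpha/\beta)^{2/3}$. Consequently the average of $\mathcal Dz$ between any two of its zeros is at most $c/8$.

Let $t_n$ maximize $|\hat a_n-\tilde a_n|$ over $J$. Pass to a subsequence as in (i) along which the rescaled ends of $I$ converge to zeros $x\le0\le y$ of $\mathcal Dz$. By lemma 5.2(b), $R_n(\hat v)=o(h_n^2)$. So the right side of (19) is $o(h_n^2)$.

If $x=y$, then $\bar V=o(h_n^2)$ by lemma 5.2(a). Since $G$ is Lipschitz near $J$, the right side of (21) is then $o(h_n^2)$ as well. If $x<y$, then (12), (8) and lemma 5.2(c) give

$$\limsup h_n^{-2}\sigma(\tilde a_n-\hat a_n)(t_n)\le\frac\ell{y-x}\int_x^y\mathcal Dz\le\frac{\ell c}8.$$

Hence $\limsup h_n^{-2}\sup_J|\hat a_n-\tilde a_n|\le\frac18\max_J\ell c$.

*Lower bound.* Let $t_*$ maximize $\ell c$ over $J$, and put

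$$z(x)=c\,z_0\big((\beta/\alpha)^{2/3}x\big),\qquad z_0(x)=\min(4x^2,\tfrac14)-x^2.$$

Since $\int_{-1/4}^{1/4}(8x)^2\,dx=2/3$, this $z$ has the form (22). The function $z_0$ equals $3x^2$ on $[-\frac14,\frac14]$ and attains its maximum $3/16$ only at $\pm\frac14$. So it is regular, with $\Xi(z_0)=3/16-1/16=1/8$. By (ii) and lemma 5.2(d), there are $t_n\in J$ with $h_n^{-2}\sigma(\tilde a_n-\hat a_n)(t_n)\to\ell c/8$. □

## 7. The accumulated gap

It remains to prove lemma 6.1. Let $d\mu=dG/\bar H$ on $[0,t_0]$; this measure has a bounded density. Step 2 below is a law of large numbers for the integrated gap. Central limit theorems for it were proved by Kulikov & Lopuhaä (2008) and Lopuhaä & Musta (2018), for twice differentiable targets with derivative bounded away from zero.

*Proof of lemma 6.1. Step 1.* We first show that

$$R_n(t_0)=\{1+o_p(1)\}\int_0^{t_0}\Phi_n\,d\mu+o_p(n^{-2/3}).\tag{23}$$

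The denominator in (9) converges uniformly in probability to $\bar F^2\bar G$. The mean of $\mathbb H_n^c$ is $H^c$, where $dH^c=\bar F\,dG$. So it suffices to compare the integrals of $\psi_n=\Phi_n/(\bar F^2\bar G)\ge0$ with respect to $\mathbb H_n^c$ and $H^c$.

Divide $(0,t_0]$ into $\lceil n^{3/4}\rceil$ equal cells $U_j$. By Bernstein's inequality, with probability tending to one we have, for all $j$,

$$\mathbb H_n(U_j)\le Cn^{-3/4},\qquad|\mathbb H_n^c(U_j)-H^c(U_j)|\le\frac{H^c(U_j)}{\log n}+\frac{C\log^2n}n.$$

The proof of theorem 2.1 showed that $\sup_{(0,\tau]}\hat f_n=O_p(1)$. By (5) and (10), the oscillation of $\psi_n$ on a cell is therefore $O_p(n^{-3/4})$, uniformly over the cells. Also $\sup\psi_n\le C\rho_n=O_p(n^{-1/2})$. Summing over the cells gives

$$\Big|\int_0^{t_0}\psi_n\,d(\mathbb H_n^c-H^c)\Big|\le\frac1{\log n}\int_0^{t_0}\psi_n\,dH^c+O_p(n^{-3/4}\log^2n).$$

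This proves (23).

*Step 2.* Assume the hypothesis of part (a), and put $\chi_n(s)=n^{2/3}\Gamma_n^*(s)$. For almost every $s<t_0$, $f$ is differentiable at $s$ and $m(s)>0$. By lemmas 5.1 and 5.3, at two distinct such points $(\chi_n(s),\chi_n(s'))$ converges in law to an independent pair. The marginal limit at $s$ is $c(s)\zeta$. The $L_4$ bound in lemma 5.3(b) then gives

$$E\chi_n(s)\to\kappa c(s),\qquad\operatorname{cov}\{\chi_n(s),\chi_n(s')\}\to0.$$

These quantities are dominated by $Cm(s)^{-1/3}$ and $Cm(s)^{-1/3}m(s')^{-1/3}$, which are integrable. So $\int\chi_n\,d\mu$ has mean tending to $b$ and variance tending to zero. By (15),

$$n^{2/3}\int_0^{t_0}\Gamma_n\,d\mu\xrightarrow{p}b.\tag{24}$$

*Step 3.* Still under (a), let $J_s$ be the union of the closures of the two blocks containing $s$. The value $\Phi_n(s)$ is the height at $s$ of a chord of $\mathbb F_n-P_n$ above that function. The chord of $\mathbb F_n$ over the same block lies at most $\Gamma_n(s)$ above $\mathbb F_n(s)$. Hence $\Phi_n(s)\le\Gamma_n(s)+|P_n|(J_s)$. Exchanging the roles of the estimators gives

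$$|\Phi_n(s)-\Gamma_n(s)|\le|P_n|(J_s).$$

Let $v_n=\max J_{t_0}$. By lemma 5.2(b), $v_n=t_0+O_p(n^{-1/3})$ and $R_n(v_n)=R_n(t_0)+O_p(n^{-1})$. Since $m>0$ almost everywhere on $(0,t_0)$, $f$ is strictly decreasing there. So lemma 4.1 gives $d_n=\sup_{s\le t_0}|J_s|\to_p0$. By (9), $|P_n|([0,v])\le2R_n(v)$. Fubini's theorem now yields

$$\int_0^{t_0}|\Phi_n-\Gamma_n|\,d\mu\le Cd_nR_n(v_n)=o_p(1)R_n(t_0)+o_p(n^{-1}).$$

Insert this in (23) and absorb the term $o_p(1)R_n(t_0)$ on the left. With (24), this proves the lemma under (a).

*Step 4.* Suppose that $b=\infty$. Fix $L$ large, and let $U=[1/L,\ t_0-1/L]$. For $s\in U$, let $\chi_{n,L}(s)$ be the gap at $0$ of $z_{n,s}^*$ restricted to $[-L,L]$. Since $\hat F_n$ is a concave majorant of $\mathbb F_n-P_n$, (8) and (14) give, uniformly in $s\in U$,

$$n^{-2/3}\chi_{n,L}(s)\le\Phi_n(s)+|P_n|\big([s-Ln^{-1/3},s+Ln^{-1/3}]\big)+O_p(n^{-1}\log^2n).$$

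The $\mu$-integral over $U$ of the middle term is at most $CLn^{-1/3}R_n(t_0)$. Thus, by (23),

$$\int_U(\chi_{n,L}\wedge L)\,d\mu\le\{1+o_p(1)\}n^{2/3}R_n(t_0)+o_p(1).$$

Let $\chi_L(s)$ be the gap at $0$ of $z_s$ restricted to $[-L,L]$. By lemma 5.3(a) and the covariance argument of step 2, now with bounded variables, the left side converges in probability to $\int_UE\{\chi_L(s)\wedge L\}\,d\mu(s)$.

Let $L\uparrow\infty$. If $f'(s)<0$, then $\chi_L(s)$ increases to a copy of $c(s)\zeta$. If $f'(s)=0$, it increases to $\infty$, because it has the law of $L^{1/2}\chi_1(s)$ and $\chi_1(s)>0$ almost surely. By monotone convergence the integral tends to $b=\infty$. Hence $n^{2/3}R_n(t_0)\to_p\infty$. □
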